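# Repeated Revision of Natural Conditional Functions: Acyclicity or Universal Computation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

*Spohn's rule revises a natural conditional function so that it has a prescribed marginal on a set of variables. This paper asks what happens when several such marginals, over finitely many finite-valued variables, are imposed in rotation. If the sets of variables form an acyclic hypergraph, the process is eventually periodic, and it stops whenever the marginals agree on their overlaps. Every other hypergraph supports universal computation. For suitable value sets and a suitable order of rotation, the process simulates any counter machine, starting from total ignorance and using only marginals that agree on their overlaps. Whether a proposition is believed at the end of all sufficiently late rounds is then $\Sigma^0_2$-complete. Two further results are proved. On a singly connected influence diagram with four nodes and evidence on three single variables, the process always stops, but predicting its outcome is PSPACE-complete when ranks are written in binary. And one fixed list of propositions, repeatedly learned with strength 1, simulates a universal machine whose input is coded in the prior. The same list works for the Darwiche–Pearl operator.*

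KEYWORDS: ***belief revision, natural conditional functions, influence diagrams, acyclic hypergraphs, undecidability***

## INTRODUCTION

Spohn [1] introduced natural conditional functions (NCFs), in a more general ordinal form, so that changes of plain belief could be iterated. Hunter [2, 3] showed that influence diagrams capture their conditional independencies, and that a revision can be propagated locally through a singly connected diagram. In Ref. 3 he also pointed out a difficulty. Revisions on dependent variables do not commute, and his method for combining several pieces of uncertain evidence need not give the variables the marginals that the evidence stipulates.

The obvious response is to keep revising, going through the pieces of evidence again and again in the hope that belief will settle. This paper determines the patterns of evidence for which the long-run result can always be predicted. They are exactly the acyclic ones, where conditional independence keeps all ranks bounded (Theorem 1). On every other pattern, repeated revision can carry out any computation (Theorem 2). The construction also shows that prediction is PSPACE-complete on a singly connected diagram with ranks in binary (Theorem 3), and that learning propositions with a single fixed strength is already computationally universal (Theorem 4).

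A word on notation. There are finitely many variables, each with a finite set of at least two values. A *state* $s$ assigns a value to every variable, and $s_E$ is its restriction to a set $E$ of variables. If $\mu$ is a function on states, $\mu(s_E)$ is the minimum of $\mu$ over the states that agree with $s$ on $E$. The two-element field is $\mathbb F_2$.

## REVISION BY TABLES

An NCF is a function $\kappa$ from states to natural numbers, called *ranks*, whose minimum is 0. The NCF that is identically 0 is *vacuous*. A proposition is a set of states, and its rank is the least rank of its members. A proposition is *believed* if it contains every state of rank 0, and *disbelieved* if it contains none.

A *table* with *scope* $E$ is an NCF $\tau$ on the values of $E$. Spohn's rule [1] revises $\kappa$ by $\tau$ to give

$$\kappa'(s)=\kappa(s)-\kappa(s_E)+\tau(s_E). \tag{1}$$

The result is an NCF with marginal $\tau$ on $E$, and

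$$\tau(s_E)\le\kappa'(s)\le\kappa(s)+\tau(s_E). \tag{2}$$

Learning a proposition with strength $\alpha$ is the same operation applied to the proposition and its negation, with new ranks 0 and $\alpha$.

A *scheme* is a nonempty set $H$ of nonempty scopes. To specify a *run* over $H$ we choose the value sets, a prior NCF, one table for each scope, and an ordering of the scopes. The prior is then revised by the tables in that order, over and over. Each pass through the tables is a *round*. The run *stops* if from some step on the NCF does not change. The tables are *compatible* if any two have the same marginal on the intersection of their scopes.

A scheme is *acyclic* if its scopes can be listed as $F_1,\dots,F_m$ so that, for $j\ge2$, the set

$$R_j=F_j\cap(F_1\cup\dots\cup F_{j-1})$$

is contained in a single earlier scope. Otherwise it is *cyclic*. This listing is unrelated to the order of revision.

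The *graph* of $H$ has as vertices the variables occurring in scopes, two being adjacent if some scope contains both. Beeri et al. [4] prove that $H$ is acyclic iff its graph has no chordless cycle of length at least 4 and every clique of the graph lies in a scope.

An influence diagram gives a scheme whose scopes are the families, each consisting of a node and its parents. These are the sets on which Hunter's networks store marginals. A singly connected diagram gives an acyclic scheme. The diamond $A\to B\to D$, $A\to C\to D$ gives a cyclic one, because the clique $\{A,B,C\}$ lies in no family.

## AN EXAMPLE OF REPEATED REVISION

Let $A,B,C$ be binary variables. Three sources report, each with strength 1, that $A=B$, that $B=C$, and that $A\ne C$. The three tables are compatible, since none of them says anything about a single variable. In any state, either exactly one report is false or all three are. From the vacuous NCF the ranks develop as follows.

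| Report just heard | Only first false | Only second false | Only third false | All false |
|---|---|---|---|---|
| first | 1 | 0 | 0 | 1 |
| second | 1 | 1 | 0 | 2 |
| third | 0 | 0 | 1 | 3 |
| first | 1 | 0 | 1 | 4 |
| second | 0 | 1 | 0 | 5 |
| third | 0 | 1 | 1 | 6 |
| first | 1 | 0 | 0 | 7 |

The second report is believed at the end of the even rounds but not at the end of the odd ones. Meanwhile the last column counts the revisions. So a fixed body of evidence can produce both a switch and an unbounded counter. We shall see that such parts can be connected at will.

## ACYCLIC AND CYCLIC SCHEMES

THEOREM 1 *Consider a run over an acyclic scheme with $m$ scopes. Let $K$ be the largest rank in the prior and $T$ the sum of the largest entries of the tables.*

(a) *No rank in the run exceeds $m(K+T)$. Hence the run is eventually periodic.*

(b) *If the tables are compatible, the run stops at an NCF that has all the tables as marginals.*

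Proof (a) We first show that any function $\mu(s)=\sum_j\phi_j(s_{F_j})$ satisfies

$$\mu(s)=\sum_{j=1}^m\mu(s_{F_j})-\sum_{j=2}^m\mu(s_{R_j}). \tag{3}$$

The variables of $F_m-R_m$ occur only in $\phi_m$. Let $\bar\phi$ be the minimum of $\phi_m$ over these variables. Then $\phi_m-\bar\phi=\mu(s_{F_m})-\mu(s_{R_m})$. Subtracting this from $\mu$ leaves a sum of functions on $F_1,\dots,F_{m-1}$ with the same marginals as $\mu$ on those sets. So (3) follows by induction on $m$.

During the first round all ranks are at most $K+T$, by (2). Let $\kappa$ be any later NCF of the run. Every table has been imposed within the last $m$ steps, so (2) gives $\kappa(s_{F_j})\le T$ for all $j$. If $\kappa_0$ is the prior, then by (1) the function $\mu=\kappa-\kappa_0$ is a sum of the above form, and $-K\le\mu\le\kappa$. Now (3) gives $\mu\le mT+(m-1)K$, which proves the bound.

(b) Let $\tau_j$ be the table on $F_j$, and put $R_1=\emptyset$. By compatibility and induction on $m$,

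$$\kappa^*(s)=\sum_j\big[\tau_j(s_{F_j})-\tau_j(s_{R_j})\big]$$

is an NCF with all the tables as marginals.

Call the set of states with a given value of a given scope a *cell*, and call the corresponding table entry its *target*. A revision shifts all the ranks in a cell by the same amount. Let $h(s)$ be the largest target of a cell containing $s$. Since $h\le\kappa^*$, every cell with target $l$ contains a state with $h(s)=l$, namely one that minimizes $\kappa^*$ on the cell.

We show by induction on $l$ that cells with target $l$ are shifted only finitely often. Wait until the cells with smaller targets have ceased to move. Within one more round, every state with $h(s)\ge l$ receives a rank of at least $l$, and by (2) it never falls below $l$ again. From then on, cells with target $l$ can only be lowered. Each of them contains a state with $h(s)=l$, which is never raised again. So each is lowered only finitely often. Thus the run stops, and an NCF left unchanged by a table has that table as a marginal. ■

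For the cyclic case we need a model of computation. A *counter machine* has finitely many control states and finitely many counters holding natural numbers. Each control state $q$ carries an instruction to change each counter by $-1$, $0$, or $1$. An attempt to decrease a zero counter leaves it at zero and sets its *flag* to 1 for that step. All other flags are 0. The next control state is a function of $q$ and the flags. A halting state changes no counter and is its own successor.

On input $n$ the machine starts in state $q_0$, with $n$ in its first counter and 0 in the others. Some control states are *marked*. The *trace* on input $n$ is the binary sequence whose $k$th term, for $k\ge0$, is 1 iff the control state after $k$ steps is marked. Counter machines can simulate all Turing machines (Minsky [5]).

Say that a run *displays* a binary sequence $(t_k)$ through a proposition $P$, with *slowdown* $D$, if for some $r$ the following holds: for all $k\ge0$ and $0\le j<D$, $P$ is believed at the end of round $r+kD+j$ iff $t_k=1$.

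THEOREM 2 *Let $H$ be a cyclic scheme and $M$ a counter machine. One can construct finite value sets, an ordering of $H$, a proposition $P$, and an integer $D\ge1$ with the following property. From any $n$ one can compute compatible tables whose run from the vacuous NCF displays the trace of $M$ on input $n$ through $P$, with slowdown $D$. If $M$ halts on $n$, the set of propositions believed at the end of a round is eventually constant.*

The proof needs four lemmas. The first two build the machine out of three partitions of an abstract set. The other two place these partitions inside an arbitrary cyclic scheme.

A *three-phase system* consists of a finite set $S$ of *points* and three partitions $\pi_0,\pi_1,\pi_2$ of $S$. Each cell $Q$ has a natural number $\tau(Q)$ as its *target*. Cells of different partitions are regarded as distinct, and those of $\pi_j$ are said to have *phase* $j$. Phases are counted modulo 3. Every point $p$ has a rank $x(p)$. At time $t=0,1,2,\dots$, each cell $Q$ of phase $t$ *acts* by

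$$x(p)\ \leftarrow\ x(p)-\min_Q x+\tau(Q)\qquad(p\in Q).$$

Unless we say otherwise, the starting rank of a point is the sum of the targets of its cells of phases 1 and 2. This is the start that the vacuous NCF will supply.

If $C$ is the largest target, the starting ranks are at most $2C$, and a step raises a rank by at most $C$. Also, the minimum of a cell is at most $C$ just after it acts. It follows that

$$\min_Qx\le4C\quad\text{whenever }Q\text{ is about to act.} \tag{4}$$

Our systems have a *ground point* $g$, whose three cells have target 0. Its rank is always 0, so these cells never move. A point that is not assigned a cell in some phase is put in the ground point's cell for that phase. We use three kinds of component.

*Gates.* A gate $G$ of phase $j$ is a cell of that phase with target 0. It contains a *private point*, which forms a singleton cell with target 1 in phase $j-1$. The *output* $G(t)$ is the minimum of $G$ when it acts at time $t$. The private point has rank 1 at that moment, even if $t=0$. So $G(t)\in\{0,1\}$, and the private point is left with rank $1-G(t)$.

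*Wires.* A wire from a gate $G$ of phase $j$ to a gate $G'$ of phase $j+1$ is a point of both gates that forms a singleton cell with target 1 in phase $j-1$. It has rank 1 whenever $G$ acts. If $G$ acts at time $t$, the wire has rank $1-G(t)$ when $G'$ acts at time $t+1$.

*Counters.* A counter of phase $j\in\{0,1\}$ and *base* $b\ge2$ has four points $c,a,o,o'$. It is attached to a gate $G^-$ of phase $j$ and, optionally, to a gate $G^+$ of phase $j$. It has its own gate $G^\circ$ of phase $j+1$, which has no incoming wires. Its points are placed as follows.

| Phase | Points placed in gates | Other cells |
|---|---|---|
| $j$ | $c\in G^-$, $a\in G^+$ | $\{o,o'\}$ with target $0$ |
| $j+1$ | $o'\in G^\circ$ | $\{c,a\}$ with target $b-1$; $\{o\}$ with target $b$ |
| $j+2$ | | $\{c,o\}$ with target $b$; $\{o'\}$ with target $b+1$ |

The counter has *content* $k\ge0$ if $x(c)=b+k$ and $x(a)=b-1$ just before phase $j$. A counter of phase 0 starts with content $b-1$. A counter of phase 1 starts with $x(c)=x(a)=b-1$ and $x(o)=b$, so it has content 0 just before time 1.

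Suppose the content is $k$ just before time $t$. Put $d=G^-(t)$ and $i=G^+(t)$, with $i=0$ if there is no $G^+$. Then:

- After time $t$ we have $x(c)=b+k-d\ge b-1-i=x(a)$.
- Time $t+1$ therefore gives $x(c)=b+k+i-d$, $x(a)=b-1$, and $x(o)=b$.
- Time $t+2$ gives the new content $\max(0,k+i-d)$. It also gives $x(o)=b+f$ and $x(o')=b+1$, where the *flag* $f$ is 1 if $k+i-d<0$ and 0 otherwise.
- Time $t+3$ gives $x(o')=1-f$, so that $G^\circ(t+4)=1-f$.

Outgoing wires and the points $c,a$ have rank at least 1 when their gates act, so they do not affect the outputs. Hence a gate other than a $G^\circ$ computes NOR: its output at time $t+1$ is 1 iff every gate with a wire into it had output 0 at time $t$. If it has no incoming wire, its output is always 1.

A *timer* is a counter of phase 0 with no $G^+$ and with $G^-$ always 1. If it starts with content $e$, the flag resulting from time $3\nu$ is 1 iff $\nu\ge e$.

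LEMMA 1 *Let $y$ be a vector of bits that includes a pair $d,i$ for each of several counters of phase 0. Let $\Phi$ be a Boolean circuit that computes a new value of $y$ from $y$ and the flags of these counters and of some timers. Then there are an integer $D\ge1$ and a three-phase system, with one gate of phase 0 for each bit of $y$, such that*

$$y_{\nu+D}=\Phi(y_\nu,f_\nu)\qquad(\nu\ge0).$$

*Here $y_\nu$ lists the outputs of these gates at time $3\nu$, the bits $d,i$ drive the counters, and $f_\nu$ lists the resulting flags. The partitions and $D$ can be computed from $\Phi$ in polynomial time and do not depend on the bases.*

Proof Two wires in succession copy an output with delay 2. Now attach a counter of phase 1 and base 2, without $G^+$, to a gate $G$ of phase 1. Its content stays 0, so $G^\circ(t+4)=1-G(t)$. One more wire gives a copy with delay 5. Phase 1 can be reached from any phase by a delay of 0, 2, or 4. Hence the output of any gate can be copied with any prescribed delay of at least 8.

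Write $\Phi$ as a circuit of NOR nodes whose inputs are $y$ and the negated flags, with a separate terminal node for each output bit. The inputs are available at times $3\nu$ and $3\nu+4$. Represent each nonterminal node of depth $l\ge1$ by a gate that computes it at time $3\nu+4+9l$. Represent the terminal nodes by the gates for $y$ themselves, at time $3\nu+3D$, where $3D$ is at least 9 more than all the other offsets. Every edge of the circuit then spans at least 9 steps, so it can be made from a delayed copy followed by a wire. ■

The lemma gives no control over $y_0,\dots,y_{D-1}$, and it describes $D$ interleaved computations that share their counters. The next lemma deals with both points.

LEMMA 2 *For every counter machine $M$ there are a three-phase system, a point $w$, an integer $D$, and a designated timer with the following property. If that timer starts with content $(n+1)D+1$, then after time $3\nu$, where*

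$$\nu=(n+2)D+1+kD+j,\qquad k\ge0,\quad 0\le j<D,$$

*the rank of $w$ is the $k$th term of the trace of $M$ on input $n$. If $M$ halts on $n$, the ranks of all points after time $3\nu$ are eventually independent of $\nu$. The timer's content may be set either through its base or by raising the starting rank of its point $c$.*

Proof Give each counter of $M$ base 2. Let $y$ hold the instruction bits, a code for a control state or for a dummy state $*$, and a bit that is 0 iff the coded state is marked. Let $w$ be the private point of the gate for this last bit. Use two timers, the second being the designated one, with flags $z,z'$. Define $\Phi$ as follows.

- If $z=0$, output $*$ and decrease every counter.
- If $z=1$ and $z'=0$, output $*$ and increase only the first counter.
- If $z=z'=1$, output the successor of the coded state under the given flags, together with that successor's instruction. The successor of $*$ is $q_0$.

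In the third case invalid codes may be treated arbitrarily. Take $D$ from Lemma 1, and give the timers contents $e=D+1$ and $e'=e+nD$.

The counters of $M$ start with content 1. Whatever $y_0,\dots,y_{D-1}$ may be, they hold at most $D+1$ after these instructions. The next $e$ instructions clear them, and the following $nD$ instructions put $nD$ into the first counter. This brings us to $\nu_0=D+e'=(n+2)D+1$. For $e'\le\nu<\nu_0$ the coded state is $*$ and both timer flags are 1. So the coded state is $q_0$ for $\nu_0\le\nu<\nu_0+D$.

Divide the indices from $\nu_0$ onward into blocks of length $D$. We claim that throughout block $k$ the coded state is that of $M$ after $k$ steps, and that at the start of the block the contents are $D$ times those of $M$. This holds for $k=0$. If it holds for $k$, the same instruction is executed $D$ times. A content that is a multiple of $D$ allows either all $D$ decrements or none, so the flags agree with those of $M$ throughout the block. This proves the claim for $k+1$, and the assertion about $w$ follows.

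If $M$ halts, then $y_\nu$, the contents, and the flags become constant. Every other gate output is a delayed function of $y$ and the flags, so it too becomes constant. By the description of the components, these quantities determine the ranks of all points. ■

We now encode three partitions by a linear equation.

LEMMA 3 *Let $\pi_0,\pi_1,\pi_2$ be partitions of a finite set $S$. One can construct a finite vector space $U$ over $\mathbb F_2$, subsets $L_0,L_1,L_2$ of $U$, and a map $\psi$ from*

$$\hat S=\{(u_0,u_1,u_2)\in L_0\times L_1\times L_2:\ u_0+u_1+u_2=0\}$$

*onto $S$ with the following property. For each $j$ and each $u\in L_j$, $\psi$ maps the triples with $u_j=u$ onto a cell $\lambda_j(u)$ of $\pi_j$.*

Proof Consider the bipartite graph that joins each point to its three cells. We first arrange that it has no cycle of length less than 8, by a standard covering construction.

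Let $I$ be its edge set. Replace each vertex $v$ by the vertices $(v,z)$ with $z\in\mathbb F_2^I$. For each edge $\epsilon=\{p,Q\}$, join $(p,z)$ to $(Q,z+1_\epsilon)$, where $1_\epsilon$ is the unit vector of $\epsilon$. The new graph again describes three partitions, and each new cell projects bijectively onto an old one. A cycle in it projects to a closed walk that never immediately retraces an edge and that uses each edge an even number of times. The edges of such a walk include a cycle, so there are at least four of them, and the walk has length at least 8. A solution for the new partitions projects to a solution for the old ones. We may therefore assume that there are no cycles of length 4 or 6.

A *pinning* is a partial function $\theta$ from cells to $\mathbb F_2$ with this property: if $\theta$ is defined on two cells of a point, then it is defined on all three, and the three values sum to 0. Let $U$ be the space of all functions from pinnings to $\mathbb F_2$. For each cell $Q$ define the nonempty set

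$$L(Q)=\{u\in U:\ u(\theta)=\theta(Q)\text{ whenever }\theta(Q)\text{ is defined}\}.$$

These sets have three properties.

(i) Distinct cells of one phase have disjoint sets $L(Q)$. Indeed, assigning them the values 0 and 1 gives a pinning.

(ii) Let $Q_0,Q_1,Q_2$ be the cells of a point. Then any member of one $L(Q_j)$ extends to a triple in $L(Q_0)\times L(Q_1)\times L(Q_2)$ with sum 0. This can be checked at each coordinate $\theta$. Either all three values are prescribed and sum to 0, or at most one is prescribed, and then one of the two missing entries is free.

(iii) Let $Q_0,Q_1,Q_2$ be cells of the three phases with no common point. Then no triple in $L(Q_0)\times L(Q_1)\times L(Q_2)$ has sum 0.

To prove (iii), give the three cells values with sum 1. Whenever two of them meet, they do so in a single point. Give the third cell of that point the value that makes the sum at that point 0. The cells added in this way differ from the $Q_j$ and from one another. It suffices to show that the result is a pinning, that is, that no further point has two cells with values.

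The three pairs cannot all meet, since there is no 6-cycle. If no pair meets, there is nothing to check. If only $Q_0$ and $Q_1$ meet, say at $p$, then $Q_2$ meets none of the cells of $p$, and a further point in two cells of $p$ would give a 4-cycle. If two pairs meet, at $p$ and $p'$, then any two of the five cells with values are joined through $p$ or $p'$ by a path of length at most 4. A further point in both would give a cycle of length at most 6. This proves (iii).

Let $L_j$ be the union of the sets $L(Q)$ for $Q\in\pi_j$. By (i) we may define $\lambda_j(u)=Q$ for $u\in L(Q)$. By (iii) the three cells named by a triple in $\hat S$ have a common point. It is unique, and we take it as the value of $\psi$. The required surjectivity statements follow from (ii). ■

The last lemma is where cyclicity is used.

LEMMA 4 *Let $H$ be cyclic and let $U$ be a nonzero finite vector space over $\mathbb F_2$. Then there are value sets, an integer $\ell\ge3$, and a map $s\mapsto u(s)$ from the states onto*

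$$Z=\{(u_0,\dots,u_{\ell-1})\in U^\ell:\ u_0+\dots+u_{\ell-1}=0\}$$

*with the following properties.*

(a) *Each $u_i(s)$ depends only on a set $W_i$ of variables. Each $W_i$ lies in some scope, and no scope contains two of the $W_i$.*

(b) *Let $E$ be a subset of a scope. If $E$ contains $W_i$, the states agreeing with $s$ on $E$ are mapped onto $\{u\in Z:u_i=u_i(s)\}$. If $E$ contains no $W_i$, they are mapped onto $Z$.*

Proof It suffices to treat $U=\mathbb F_2$, since we can take an independent copy of the construction for each coordinate of $U$. By the theorem of Beeri et al. there are two cases. In each, a variable that is not mentioned holds one unused bit.

Suppose the graph has a chordless cycle $A_0,\dots,A_{\ell-1}$ with $\ell\ge4$. Let $A_i$ hold a bit $a_i$. With indices modulo $\ell$, put $u_i=a_i+a_{i+1}$ and $W_i=\{A_i,A_{i+1}\}$. A scope meets the cycle in at most one vertex or in two adjacent vertices, so (a) holds. Any nonzero sum of the $u_i$ involves a positive even number of vertices of the cycle.

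Otherwise, let $W$ be a minimal clique that lies in no scope. It has at least three members, and we choose three, $A_0,A_1,A_2$, to hold bits $a_0,a_1,a_2$. Every other member of $W$ holds two bits. Let $y$ be the sum of their first bits and $z$ the sum of their second bits. Put

$$u_0=a_1+a_2+y,\qquad u_1=a_0+a_2+z,\qquad u_2=a_0+a_1+y+z.$$

Then $u_i$ involves exactly the variables of $W_i=W-\{A_i\}$, and (a) follows from the choice of $W$. The only nonzero sums of these three forms are the forms themselves.

In both cases $u$ is a linear map onto $Z$. Moreover, a nonzero sum of the $u_i$ that involves only variables of $E$ must equal a form $u_i$ with $W_i\subseteq E$. These sums are exactly the nonzero linear functionals on $Z$ that vanish on the image of $\{s:s_E=0\}$. That image is therefore $\{u\in Z:u_i=0\}$ or $Z$, respectively. Translation gives (b). ■

We can now prove Theorem 2.

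Proof Take the system of Lemma 2, and supply the input $n$ through the base of the designated timer. Only the targets depend on $n$. Apply Lemma 3 to the partitions and Lemma 4 to the resulting space $U$. This fixes the value sets.

Say that a scope has *class* $i$ if it contains $W_i$. Order the scopes so that those of each class are consecutive. Scopes with no class may go anywhere. Since $Z$ is symmetric in its coordinates, we may number the classes so that they occur in the order $3,\dots,\ell-1,1,2,0$.

Let $C$ be the largest target, and put $B=4C$ and $N=\ell B+1$. For $i\ge3$ let $L_i=\{0\}$. Define functions on $U$ by

$$\sigma_i(v)=\begin{cases}\tau(\lambda_i(v))&\text{if }v\in L_i\text{ and }i\le2,\\0&\text{if }v\in L_i\text{ and }i\ge3,\\N&\text{if }v\notin L_i.\end{cases}$$

Each $\sigma_i$ has minimum 0, because the ground point's cells have target 0. Give every scope of class $i$ the table $\sigma_i(u_i(s))$, and give the other scopes the vacuous table.

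These tables are compatible. Two scopes of class $i$ both contain $W_i$, and their tables are the same function of $W_i$. The intersection of any other pair of scopes contains no $W_i$, so by Lemma 4(b) both marginals on it are vacuous.

Lemma 4(b) also shows that every NCF of the run has the form $\bar\kappa(u(s))$ for a function $\bar\kappa$ on $Z$. A table of class $i$ acts by

$$\bar\kappa(u)\ \leftarrow\ \bar\kappa(u)-\min\{\bar\kappa(u'):u'\in Z,\ u'_i=u_i\}+\sigma_i(u_i). \tag{5}$$

An immediate repetition of the same class has no effect, and neither does a scope with no class. We may thus treat a round as $\ell$ steps, one for each class.

Call $u\in Z$ *proper* if $u_i\in L_i$ for all $i$. The proper elements can be identified with $\hat S$. Any $\ell-1$ coordinates of $Z$ vary freely. Hence, from the vacuous NCF, the minimum in (5) is 0 in each of the first $\ell-1$ steps, and these steps give

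$$\bar\kappa(u)=\sum_{i\ne0}\sigma_i(u_i).$$

For proper $u$, this is the starting rank of $\psi(u)$ in the three-phase system.

From this moment on, match the steps of classes $0,1,2$ with the successive times $0,1,2,\dots$ of that system. We prove two statements by induction on the steps.

(I) If $u$ is proper, then $\bar\kappa(u)=x(\psi(u))$.

(II) If $u_i\notin L_i$, and class $i$ has acted and has been followed by $p\le\ell-1$ further steps, then $\bar\kappa(u)\ge N-pB$.

Both hold at the outset, when every class except 0 has acted and class 0 is next. Consider a step of class $j$ and a fiber $\{u\in Z:u_j=v\}$.

If $v\notin L_j$, every member of the fiber is improper and receives a rank of at least $N$.

Suppose $v\in L_j$. For $j\le2$, the least rank of a proper member of the fiber is the minimum of $x$ on $\lambda_j(v)$, by (I) and Lemma 3. This is at most $B$, by (4). For $j\ge3$, the fiber contains all proper elements, and their least rank is 0. An improper member has $u_i\notin L_i$ for some $i\ne j$, so by (II) its rank is at least $N-(\ell-1)B>B$. The minimum in (5) is therefore attained at a proper element. So the proper elements follow the three-phase system if $j\le2$ and stay fixed if $j\ge3$. No rank in the fiber falls by more than $B$. This proves (I) and (II).

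The end of round $\nu+1$ corresponds to time $3\nu$. At that moment the states of rank 0 are exactly those for which $u(s)$ is proper and $x(\psi(u(s)))=0$. Let $P$ be false in exactly those states for which $u(s)$ is proper and $\psi(u(s))=w$. Then $P$ is believed iff $x(w)>0$, and both assertions follow from Lemma 2. ■

If each class contains only one scope, the proof works for every prescribed ordering. This is the case for the diamond, and for every cyclic scheme whose scopes have at most two members.

The two theorems together give the characterization promised in the Introduction.

COROLLARY *For a scheme $H$ the following statements are equivalent:*

(i) *$H$ is acyclic.*

(ii) *Every run over $H$ is eventually periodic.*

(iii) *Every run over $H$ with compatible tables stops.*

(iv) *It is decidable, given the specification of a run over $H$ and a proposition $P$, whether $P$ is believed at the end of all sufficiently late rounds.*

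*If $H$ is cyclic, the problem in* (iv) *is $\Sigma^0_2$-complete. This holds even for the vacuous prior and compatible tables, with suitable value sets, ordering, and proposition held fixed. Whether the end-of-round beliefs eventually become constant is undecidable under restrictions of the same kind.*

Proof By Theorem 1, (i) implies (ii) and (iii). It also implies (iv), since we can follow the run until an end-of-round NCF recurs.

Let $H$ be cyclic. Applying Theorem 2 to a machine whose trace is not eventually periodic refutes (ii) and (iii). Next, take a machine that on input $n$ enumerates the $n$th recursively enumerable set. Let it visit an unmarked state once for each new element and be in marked states at all other times. Then $P$ is believed at the end of all sufficiently late rounds iff that set is finite. This property of $n$ is $\Sigma^0_2$-complete (Soare [6]), and the problem in (iv) is $\Sigma^0_2$ by its form.

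Finally, take a universal machine that alternates between marked and unmarked states until it halts. The end-of-round beliefs become constant iff it halts. ■

## SINGLY CONNECTED DIAGRAMS

In Ref. 3 the diagram is singly connected and each piece of evidence concerns one variable. Tables on distinct single variables are always compatible, and their scheme is acyclic. By Theorem 1, repeated revision reaches an NCF with all the stipulated marginals. The next theorem shows that it can nevertheless be hard to tell what will then be believed.

THEOREM 3 *Let the prior satisfy the causal list of the diagram with arrows from $A$ to $B_0,B_1,B_2$, that is, let*

$$\kappa(a,b_0,b_1,b_2)=\kappa(a)+\sum_j\kappa(b_j\mid a),$$

*where $\kappa(b_j\mid a)=\kappa(a,b_j)-\kappa(a)$. Let tables on $B_0,B_1,B_2$ be imposed in rotation. Suppose that the value sets are part of the input and that ranks are written in binary. Then it is PSPACE-complete to decide whether a given value of $A$ is disbelieved when the run stops.*

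Proof The joint NCF has polynomially many entries. By Theorem 1 these keep polynomially many digits, and the run stops. So it can be followed in polynomial space until a whole round passes with no change at any step.

For hardness, take a deterministic polynomial-space machine that always halts, together with an input. Apply Lemma 1 with one timer, of content $D$. Let $\Phi$ output the initial configuration if the timer flag is 0, and the next configuration otherwise. Halting configurations are their own successors. Include in $y$ the bits "accepting" and "not rejecting."

Let $G_{\rm acc}$ be the gate for the first of these bits. Let $G_{\rm rej}$ be a gate of phase 1 fed by a wire from the second. From time $3D$ onward both gates output 0 until the simulated machine halts, when the appropriate one outputs 1. This happens within $T$ further steps, for a bound $T$ that can be written in binary in polynomial time.

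Compute the ranks $x$ just before time $3D$, and add two points of rank 1. The first, $t$, lies in both $G_{\rm acc}$ and $G_{\rm rej}$. The second, $v$, lies in $G_{\rm acc}$. In the remaining phases they lie in the ground point's cells. They have no effect until one of the two gates first outputs 1. Then $t$ drops to 0, and $v$ drops to 0 iff the machine accepts.

Let $A$ range over the points and $B_j$ over the cells of $\pi_j$, with the targets as its table. Put $B=4C$, as in (4), and $N=(T+1)B+1$. Let $N_v=3N+1$, and let $N_p=N$ for $p\ne v$. The prior

$$\kappa(p,Q_0,Q_1,Q_2)=x(p)+N_p\cdot|\{j:p\notin Q_j\}|$$

has the required form. Call a state *proper* if $p$ lies in all three cells $Q_j$. By induction, during the first $T$ steps every minimum is attained at a proper state and is at most $B$, while the improper states stay above $B$. So the proper states follow the three-phase system until $t$ drops.

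By (2), a state of rank 0 whose cells all have target 0 keeps that rank forever, so its cells never move again. This applies to the proper states of $g$ and $t$. Each cell of the proper state of $v$ contains one of these two states, so its rank is now frozen.

An improper state $(v,Q_0,Q_1,Q_2)$ starts strictly above $(g,Q_0,Q_1,Q_2)$ and is always shifted along with it. It therefore never has rank 0. Thus the value $v$ is finally disbelieved iff the machine rejects. Since PSPACE is closed under complement, hardness follows. ■

## LEARNING PROPOSITIONS WITH STRENGTH ONE

One might suspect that the computational power comes from the numbers in the tables. In fact no numerical input is needed after the prior. If a disbelieved proposition $Q$ is learned with strength 1, Spohn's rule gives

$$\kappa'(s)=\begin{cases}\kappa(s)-\kappa(Q)&\text{if }s\in Q,\\ \kappa(s)+1&\text{otherwise.}\end{cases} \tag{6}$$

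Darwiche and Pearl [7] use (6), for all consistent $Q$, as a concrete operator satisfying their postulates for iterated revision.

THEOREM 4 *For every counter machine $M$ there are a finite set of states, a finite list of propositions, a proposition $P$, and an integer $D$ with the following property. From any $n$ one can compute a prior such that revising by the list in rotation displays the trace of $M$ on input $n$ through $P$, with slowdown $D$. This holds for every revision rule that agrees with* (6) *on disbelieved propositions.*

Proof Take the system of Lemma 2 with its targets fixed as for $n=0$. Supply $n$ by raising the starting rank of the designated timer's point $c$ by $nD$. The states are the points of $S$ and two new states $\alpha,\beta$. We code the ranks $x$ by

$$\kappa(\alpha)=0,\qquad\kappa(\beta)=1,\qquad\kappa(p)=1+2x(p).$$

Let $Q$ be a cell, and use (6) in the following two ways.

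- Learn $Q$ and then its negation. On $Q$ this replaces $\kappa(p)$ by $\kappa(p)-\kappa(Q)+1$, and elsewhere it has no net effect. So it subtracts $\min_Qx$ from $x$ on $Q$.
- Learn $\{\beta\}$ and then the negation of $Q\cup\{\beta\}$. This adds 2 to $\kappa$ on $Q$ and has no other net effect. So it adds 1 to $x$ on $Q$.

All four propositions are disbelieved when they arrive. The first pair, followed by $\tau(Q)$ copies of the second pair, performs the action of $Q$.

Let $R=\{w,\beta\}$. Since $\beta$ has the least rank in $R$, learning $R$ and then its negation leaves a coded NCF unchanged. Again both propositions are disbelieved on arrival. Between these two revisions the rank of $w$ is $2x(w)$.

The list consists of the negation of $R$, then the revisions for all cells of phases 1, 2, and 0 in that order, and finally $R$. The prior is the code of the ranks after time 0, revised by $R$. At the end of round $\nu$, the rank of $w$ is twice its rank in the three-phase system after time $3\nu$. Take $P$ to be the negation of $\{w\}$, and apply Lemma 2. ■

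When $M$ is universal, this gives a single finite list of propositions whose long-run effect on belief cannot be decided from the prior.

## COMPARISONS

The closest earlier result is that of Sauerwald and Beierle [8], who show that iterated belief change is Turing complete. For each Turing machine they define an operator on ranking functions that satisfies the Darwiche–Pearl postulates and has the machine's transition function built into its definition. Their theorem shows how much freedom the postulates leave. Theorem 4 shows that the familiar operators of Spohn and of Darwiche and Pearl are universal as they stand, with the program supplied by the evidence. Liberatore [9] studies the complexity of revising by an explicitly given finite sequence of propositions, where questions about the long run do not arise.

Acyclicity is known to govern the static question of whether compatible marginals must have a common extension. This was shown by Vorob'ev [10] for probabilities, by Beeri et al. [4] for relations, and by Atserias and Kolaitis [11] for relations over positive semirings. The extension $\kappa^*$ in Theorem 1 is the standard one. The division into chordless cycles and uncovered cliques in Lemma 4, and the use of parity constraints in the manner of Tseitin, also follow that literature, especially Ref. 11. There, parity yields compatible marginals that have no common extension. Here it is combined with Lemma 3 to carry an arbitrary three-phase system, with all ranks finite and nothing stored in the prior.

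The probabilistic counterpart of repeated revision is iterative proportional fitting. Csiszár [12] proved that on a finite space, from a positive prior, it converges whenever the marginals have a common extension. The limit minimizes relative entropy to the prior. It is therefore the solution of a convex program and does not depend on the order of fitting. Theorem 1(b) is an elementary analogue of his convergence theorem. Theorem 3 shows that the analogy does not extend to an efficient description of the limit, unless P = PSPACE. That theorem concerns the NCF that revision reaches, not the task of finding some NCF with the given marginals.

## CONCLUSIONS

Influence diagrams make a single Spohnian revision a local matter. The results of this paper show what happens when local revisions are repeated. Acyclic evidence keeps ranks bounded, and if it is compatible it is absorbed in finitely many steps. Any cyclic pattern of evidence, including the families of a four-node diamond, allows compatible tables that turn an initially ignorant reasoner into a computer. An algorithm that predicts the long-run result of repeated revision must therefore restrict the evidence it accepts, and acyclicity is the weakest restriction on the scopes alone that suffices.

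Two questions remain open here. Theorem 2 chooses the ordering when several scopes fall into one class, and I do not know whether every ordering of every cyclic scheme is universal. Theorem 3 uses three tables, and the complexity of the same problem for two tables is not determined.
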